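\documentclass[12pt]{article}

\title{Minimax Squared-Path-Length Regret Bounds\\for Linear Bandits with Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage,times,algorithm,algorithmic,booktabs}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator*{\argmin}{arg\,min}


\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a bandit algorithm can gain from slowly changing losses when the adversary is adaptive. Let $T$ be the time horizon and let $V$ be the sum of the squared sup-norm differences between consecutive loss functions. For the $K$-armed bandit problem with $K \le V \le T$ and $T \ge K^7$, we show that the minimax regret is
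$\tilde{\Theta}( \sqrt{KV} + K^{5/7} V^{2/7} T^{1/7} )$.
In particular, a bound of order $\sqrt{V}$, which is attainable with full information or against an oblivious adversary, is impossible even with two arms. The same dependence on $V$ and $T$ is optimal for linear bandits over every fixed finite action set, while the second term disappears for every convex action set. The upper bounds are achieved by one algorithm, which applies to all compact action sets and does not need to know $V$. It adds to \texttt{SCRiBLe} a technique we call \textit{queued extrapolation}, and it can be combined with an existing best-of-three-worlds algorithm without losing the guarantees of either.
\end{abstract}

\section{Introduction}
The subject of this paper is the adversarial linear bandit problem. In each round $t$, a player picks an action $a_t$ from a compact set $\cA \subseteq \re^d$ and sees only the value $f_t(a_t) \in [-1,1]$ of an affine loss function $f_t$. The adversary is \textit{adaptive}: it may select $f_t$ after seeing $a_1, \ldots, a_{t-1}$. The player's goal is a small \textit{regret}
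$R_T = \max_{a^* \in \cA} \E [ \sum_{t=1}^T ( f_t(a_t) - f_t(a^*) ) ]$.
The $K$-armed bandit problem is the case in which $\cA$ is the vertex set of a simplex.

The worst-case regret is of order $\sqrt{T}$, but one expects to do better if the losses change slowly. With $\delta_t = \max_{a \in \cA} |f_{t+1}(a) - f_t(a)|$, the two usual measures of change are the \textit{path-length} $P = \E[\sum_{t<T} \delta_t]$ and the \textit{squared path-length} $V = \E[\sum_{t<T} \delta_t^2]$. The latter is also called the second-order path-length or the gradient variation. They satisfy $V/2 \le P \le \sqrt{VT}$. For example, losses that move by $T^{-1/2}$ per round have $P \approx \sqrt{T}$ and $V \approx 1$.

With full information, the optimal regret is of order $\sqrt{V}$ \citep{chiang2012,rakhlin2013}. With bandit feedback, bounds of order $\sqrt{P}$ are known for $K$ arms \citep{wei2018,bubeck2019} and for linear bandits \citep{bubeck2019,ito2021}. \citet{ito2023} obtain such a bound against adaptive adversaries, together with other data-dependent bounds and logarithmic regret in stochastic environments. In terms of $V$, these results give only $(VT)^{1/4}$.

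\citet{wei2018} and \citet{bubeck2019} left open whether $\sqrt{V}$ is attainable with bandit feedback. \citet{zhang2026} recently showed that it is for $K$ arms if the adversary is \textit{oblivious}, i.e., fixes all losses in advance. For adaptive adversaries, against which the $\sqrt{P}$ bounds of \citet{bubeck2019} and \citet{ito2023} hold, the gap between $\sqrt{V}$ and $(VT)^{1/4}$ has, to our knowledge, remained.

\subsection{Contribution of this work}
We close this gap and show that neither end is the right answer. The notations $\tO$ and $\tilde{\Theta}$ hide powers of $\log T$.

\begin{theorem}[informal]
\label{thm:main}
Against adaptive adversaries with squared path-length at most $V \in [1,T]$, the minimax regret is
\begin{itemize}
\item $\tilde{\Theta}(\sqrt{KV} + K^{5/7} V^{2/7} T^{1/7})$ for $K$ arms, if $V \ge K$ and $T \ge K^7$;
\item $\tilde{\Theta}(\sqrt{V} + V^{2/7} T^{1/7})$ for every fixed finite action set with at least two points;
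\item $\tilde{\Theta}(\sqrt{V})$ for every fixed convex action set with at least two points.
\end{itemize}
Algorithm~\ref{alg:main} attains these rates without knowing $V$.
\end{theorem}

\begin{table}[t]
\caption{Path-length regret bounds, without logarithmic factors and additive terms polynomial in $K$ or $d$. The parameter $\vartheta$ is that of a self-concordant barrier. \citet{ito2023} measure $P$ in the Euclidean norm. Our rows assume $V \ge K$ or $V \ge d^2$.}
\label{table:bounds}
\centering
\small
\begin{tabular}{llll}
\toprule
Reference & Action set & Adversary & Regret \\
\midrule
\citet{bubeck2019} & $K$ arms & adaptive & $\sqrt{KP}$ \\
\citet{ito2023} & any & adaptive & $d\sqrt{\vartheta P}$ \\
\citet{zhang2026} & $K$ arms & oblivious & $\sqrt{KV}$ \\
\midrule
\textbf{[This work]}, upper and lower & $K$ arms & adaptive & $\sqrt{KV} + K^{5/7}V^{2/7}T^{1/7}$ \\
\textbf{[This work]}, upper & any & adaptive & $d\sqrt{V} + d^{9/7}V^{2/7}T^{1/7}$ \\
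\textbf{[This work]}, upper & convex & adaptive & $d\sqrt{V}$ \\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{table:bounds} compares these bounds with earlier ones. For two arms and $V = 1$, the optimal regret is of order $T^{1/7}$. The previous upper bound was $T^{1/4}$, and against an oblivious adversary the regret is polylogarithmic. On a finite action set, the rate $\sqrt{V}$ is attainable exactly when $V$ is at least about $T^{2/3}$.

Theorem~\ref{thm:main} also separates an action set from its convex hull. Linear bandit algorithms are commonly designed for the hull, and a point of the hull is then rounded to a random action with the same mean. This costs nothing in the bounds of \citet{ito2023}. For bounds in terms of $V$, it can cost a power of $T$.

The algorithm runs follow-the-regularized-leader (FTRL) to obtain a point $x_t$ of the hull. Suppose that the sampled action $a_t$ has a loss higher than expected by $u_t$. FTRL then pays a stability term of order $\alpha u_t^2$, where $\alpha$ is proportional to the learning rate. If the losses change little, this amount can be won back by shifting future play by $-\alpha u_t (a_t - x_t)$. The difficulty is that the shift may be infeasible: one cannot remove probability $\alpha$ from an arm that has probability $1/r \ll \alpha$.

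\textit{Queued extrapolation} records the shift as a debt and pays it in installments. If $a_t$ is within distance $r$ of $x_t$ in the local norm of the barrier, payment takes about $\alpha r$ rounds. The drift of the losses during the delay costs about $\alpha^2 r V$ in total. Actions at distance greater than $r$ occur in only about $T/r$ rounds. For these we use a one-sided replay rule due to \citet{bubeck2019}, at a total cost of about $\alpha\sqrt{VT/r}$. The regret is therefore roughly
\begin{align*}
\frac{1}{\alpha} + \alpha V + \alpha^2 r V + \alpha \sqrt{\frac{VT}{r}},
\end{align*}
and optimizing $\alpha$ and $r$ gives $\sqrt{V} + V^{2/7}T^{1/7}$.

The lower bound shows that this trade-off is unavoidable. The adversary gives an arm a hidden loss that is occasionally large and positive, and otherwise slightly negative. Once the player has seen a negative loss, the adversary withdraws it at once, which is cheap because it is small. A large loss is built up and withdrawn slowly, which is cheap because increments are squared. The player cannot profit from this slowness, since it cannot play the arm with negative probability.

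\subsection{Limitation of this work and future work}
The upper bounds concern the regret $R_T$ defined above, in which the comparator is outside the expectation. We do not prove high-probability bounds. The dependence on $K$ is tight only up to an additive $\tO(K^2)$, and we do not know whether the factor $d^{9/7}$ for general action sets is optimal. For infinite non-convex action sets, the optimal rate lies between the finite and the convex ones, and its exact dependence on the geometry is open. Numerical constants have not been optimized.

\section{Preliminary}
\subsection{Problem setup}
The player knows $T \ge 2$ and a compact set $\cA \subseteq \re^d$ with at least two points. By passing to the affine hull, we assume that $\cX = \mathrm{conv}(\cA)$ has non-empty interior. The losses have the form $f_t(a) = \ip{\ell_t}{a} + \xi_t$ with $|f_t| \le 1$ on $\cA$, and the player observes $y_t = f_t(a_t)$. An offset $\xi_t$ is also allowed by \citet{ito2023}. It can be absorbed in $\ell_t$ by appending a constant coordinate to the actions. We set $f_{T+1} = f_T$, so that $\delta_T = 0$.

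The adversary may randomize. Let $\cF_t$ be generated by $f_1, \ldots, f_t$ and by the player's random draws before round $t$, and write $\E_t = \E[\,\cdot \mid \cF_t]$. The set $\cX - \cX$ is convex and symmetric, and
\begin{align}
\label{eq:diff}
|\ip{\ell_t}{h}| \le 2, \qquad |\ip{\ell_{t+1} - \ell_t}{h}| \le 2\delta_t \qquad \text{for all } h \in \cX - \cX .
\end{align}

\subsection{Self-concordant barriers}
A \textit{$\vartheta$-self-concordant barrier} for $\cX$, where $\vartheta \ge 1$, is a convex $C^3$ function $\psi$ on $\mathrm{int}(\cX)$ that diverges at the boundary and satisfies $|D^3\psi(x)[h,h,h]| \le 2\|h\|_x^3$ and $|\ip{\nabla\psi(x)}{h}| \le \sqrt{\vartheta}\|h\|_x$. Here $\|h\|_x = (h^\top \nabla^2\psi(x) h)^{1/2}$ is the \textit{local norm}, and $\|\cdot\|_x^*$ denotes its dual.

\begin{lemma}[{\citealp[Theorems 4.1.5--4.1.7 and 4.2.4]{nesterov2004}; \citealp[Proposition 2.3.2]{nesterov1994}}]
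\label{lem:barrier}
Let $x, x' \in \mathrm{int}(\cX)$, $a \in \cX$ and $\kappa = \|x' - x\|_x$. Then
\begin{enumerate}
\item[(i)] $x + h \in \cX$ whenever $\|h\|_x \le 1$;
\item[(ii)] $(1 - \kappa)\|h\|_{x'} \le \|h\|_x$ for all $h$;
\item[(iii)] $\ip{\nabla\psi(x') - \nabla\psi(x)}{x' - x} \ge \kappa^2/(1+\kappa)$;
\item[(iv)] $\ip{\nabla\psi(x)}{a - x} \le \vartheta$;
\item[(v)] $\psi((1 - 1/T)a + x/T) \le \psi(x) + \vartheta\log T$.
\end{enumerate}
\end{lemma}
Applying (i) to $\pm h$ shows that $\|\ell_t\|_x^* \le 1$. The next lemma says that rounding, however it is done, rarely produces a distant action.

\begin{lemma}
\label{lem:distance}
If $a$ is a random point of $\cX$ with mean $x \in \mathrm{int}(\cX)$, then $\E\|a - x\|_x \le 4\vartheta$.
\end{lemma}
\begin{proof}
Let $x' = (x + a)/2$, so that $x' - x = a - x'$. By (iv) at $x'$, (iii), and $\kappa^2/(1+\kappa) \ge \kappa - 1$,
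\[
\vartheta - \tfrac12\ip{\nabla\psi(x)}{a - x} \ge \ip{\nabla\psi(x') - \nabla\psi(x)}{x' - x} \ge \tfrac12\|a - x\|_x - 1 .
\]
Taking expectations gives $\E\|a - x\|_x \le 2\vartheta + 2$.
\end{proof}

\subsection{Follow the regularized leader}
FTRL with learning rate $\eta$, started in round $t_0$, chooses
\begin{align}
\label{eq:ftrl}
x_t = \argmin_{x \in \mathrm{int}(\cX)} \Big\{ \eta \sum_{s=t_0}^{t-1} \ip{\hat{\ell}_s}{x} + \psi(x) \Big\}.
\end{align}
Fix a comparator $a^* \in \cA$ and put $x^* = (1 - 1/T)a^* + x^\circ/T$, where $x^\circ$ minimizes $\psi$. Replacing $a^*$ by $x^*$ changes the regret by at most $2$. The following bound is standard \citep{abernethy2008}.

\begin{lemma}
\label{lem:ftrl}
Suppose $\eta\|\hat{\ell}_t\|_{x_t}^* \le 1/2$ for all $t$. Then $\kappa_t := \|x_{t+1} - x_t\|_{x_t} \le 2\eta\|\hat{\ell}_t\|_{x_t}^*$, and for all $t_1$,
\[
\sum_{t=t_0}^{t_1} \ip{\hat{\ell}_t}{x_t - x^*} \le \frac{\vartheta\log T}{\eta} + 2\eta\sum_{t=t_0}^{t_1}\|\hat{\ell}_t\|_{x_t}^{*2}.
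\]
\end{lemma}
\begin{proof}
As $\nabla\psi(x_{t+1}) - \nabla\psi(x_t) = -\eta\hat{\ell}_t$, Lemma~\ref{lem:barrier}(iii) gives $\kappa_t/(1+\kappa_t) \le \eta\|\hat{\ell}_t\|_{x_t}^*$, which is the first claim. The be-the-leader inequality gives $\sum_t \ip{\hat{\ell}_t}{x_{t+1} - x^*} \le (\psi(x^*) - \psi(x^\circ))/\eta$. Now use Lemma~\ref{lem:barrier}(v) and $\ip{\hat{\ell}_t}{x_t - x_{t+1}} \le \kappa_t\|\hat{\ell}_t\|_{x_t}^*$.
\end{proof}

Loss estimators will be built from the following object.
\begin{definition}
For $W \ge 1$, a \textit{$W$-exploration scheme} assigns to each $x \in \mathrm{int}(\cX)$ a distribution of pairs $(a, \phi) \in \cA \times \re^d$ with
\[
\E[a] = x, \qquad \E[\phi] = 0, \qquad \E[\phi(a - x)^\top] = \mathrm{Id}, \qquad \|\phi\|_x^{*2} \le W .
\]
The scheme is \textit{local} if $\|a - x\|_x \le \vartheta$ always holds.
\end{definition}

\begin{lemma}
\label{lem:scheme}
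Barriers and schemes with the following parameters exist:
(a) $\vartheta = K$ and $W = 1$ for $K$ arms;
(b) $W = d^2$ for any $\cA$ and any barrier;
(c) $\vartheta = d$ and $W = O(d)$ for any $\cA$.
If $\cA$ is convex, the schemes in (b) and (c) can be chosen to be local.
\end{lemma}
The proof is in Appendix~\ref{app:scheme}. Scheme (b) is that of \texttt{SCRiBLe} \citep{abernethy2008}.

\section{Algorithm}
\label{sec:alg}
Fix a $\vartheta$-self-concordant barrier and a $W$-exploration scheme, and put
\[
J = \lceil\log_2 T\rceil + 1, \qquad M = \vartheta W J, \qquad \Gamma = J\sqrt{\vartheta T/M}, \qquad c = 10^{-5}.
\]
The algorithm runs in epochs $k = 0, 1, \ldots$, with $\alpha_k = 2^{-k}c/(\vartheta J)$. An epoch with $\alpha = \alpha_k$ uses
\begin{align}
\label{eq:param}
\eta = \frac{\alpha}{160W}, \quad
L = \max\Big\{1, \frac{1}{J}\min\Big\{\Gamma\alpha^{3/2}, \frac{c}{\alpha^2}\Big\}\Big\}, \quad
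r_0 = \frac{1}{24\alpha J}, \quad r = Lr_0 .
\end{align}
Note that $r_0 \ge 8\vartheta$, $L \le \sqrt{T}$ and $\alpha^2 J L \le c$.

Besides the FTRL point $x_t$, the algorithm keeps a baseline $m_t \in \re$, a replay probability $\beta_t$, a correction $e_t \in \re^d$, and $J$ queues. Queue $j \in \{0, \ldots, J-1\}$ holds a debt $w_t^j \in \re^d$, has size $s_t^j \ge 0$, and has service rate $q_j = 3\alpha 2^{-j}$. At the start of an epoch, FTRL is restarted and $m_t, \beta_t, e_t, w_t^j, s_t^j$ are set to zero.

\paragraph{Action $a_t$}
Queue $j$ pays the fraction $\pi_t^j = \min\{1, q_j/s_t^j\}$ of its debt, with $\pi_t^j = 1$ if $s_t^j = 0$. Let
\begin{align}
\label{eq:z}
z_t = e_t + \sum_j \pi_t^j w_t^j .
\end{align}
The player takes one of three steps.
\begin{itemize}
\item \textit{Explore}, with probability $1/2$: draw $(a_t, \phi_t)$ from the scheme at $x_t$.
\item \textit{Replay}, with probability $\beta_t$: play $a_t = a_{t-1}$.
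\item \textit{Pay}, with probability $1/2 - \beta_t$: play a random action with mean $x_t - z_t/(1/2 - \beta_t)$.
\end{itemize}

\paragraph{Estimator $\hat{\ell}_t$ and baseline $m_t$}
Let $b_t = 1$ if the player explores. Otherwise let $b_t = 0$ and $\phi_t = 0$. Set
\begin{align}
\label{eq:est}
u_t = b_t(y_t - m_t), \qquad v_t = b_t(a_t - x_t), \qquad \hat{\ell}_t = 2u_t\phi_t, \qquad m_{t+1} = m_t + u_t .
\end{align}
Thus $m_t$ is the loss in the latest exploration round of the epoch, if there is one, and $|u_t| \le 2$. The definition of a scheme gives $\E_t[\hat{\ell}_t] = \ell_t$. The point $x_{t+1}$ is given by \eqref{eq:ftrl}, and Lemma~\ref{lem:ftrl} applies with
\begin{align}
\label{eq:stab}
\kappa_t \le \alpha|u_t| \le \tfrac12, \qquad 2\eta\|\hat{\ell}_t\|_{x_t}^{*2} \le \tfrac{\alpha}{20}u_t^2 .
\end{align}

\paragraph{Queued extrapolation}
Round $t$ creates the debt $\alpha u_t v_t$. Let $\rho_t = \|v_t\|_{x_t}$. By Lemma~\ref{lem:distance},
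\begin{align}
\label{eq:rho}
\E_t[\rho_t] \le 2\vartheta .
\end{align}
Call the round \textit{far} if $\rho_t > r$, and let $\chi_t$ be the indicator of this event. Otherwise, its \textit{class} is the least $j \ge 0$ with $\rho_t \le 2^j r_0$, which is smaller than $J$. Let $\one_t^j$ indicate class $j$. The queues are updated by
\begin{align}
\label{eq:queue}
w_{t+1}^j = (1 - \kappa_t)\big( (1 - \pi_t^j) w_t^j + \alpha u_t v_t \one_t^j \big),
\qquad
s_{t+1}^j = (s_t^j - q_j)_+ + \alpha|u_t|\one_t^j .
\end{align}
The factor $1 - \kappa_t$ writes off a small part of the debt to compensate for the change of the local norm. Far rounds are handled by
\begin{align}
\label{eq:far}
\beta_{t+1} = \alpha(2 - u_t)\chi_t, \qquad e_{t+1} = 2\alpha\E_t[\chi_t v_t] - \beta_{t+1}(x_{t+1} - x_t).
\end{align}
The offset $2$ makes $\beta_{t+1}$ non-negative, and the first term of $e_{t+1}$ cancels this offset on average. The player can compute $\E_t[\chi_t v_t]$, since it depends only on the scheme, $x_t$ and $r$.

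\begin{lemma}
\label{lem:feasible}
In every round, $w_t^j \in s_t^j(\cX - \cX)$, $0 \le \beta_t \le 4\alpha \le 1/4$ and $\|z_t\|_{x_t} \le 1/4$. In particular, the mean required in the pay step belongs to $\cX$.
\end{lemma}
\begin{proof}
As $(1 - \pi_t^j)s_t^j = (s_t^j - q_j)_+$, induction gives $w_t^j \in s_t^j(\cX - \cX)$. With Lemma~\ref{lem:barrier}(ii), it also gives $\|w_t^j\|_{x_t} \le 2^j r_0 s_t^j$. Hence $\sum_j \pi_t^j\|w_t^j\|_{x_t} \le \sum_j 2^j r_0 q_j = 1/8$. The bound on $\beta_t$ follows from $|u_t| \le 2$. By \eqref{eq:stab}, \eqref{eq:rho} and Lemma~\ref{lem:barrier}(ii), $\|e_{t+1}\|_{x_{t+1}} \le 2(4\alpha\vartheta + 2\alpha) \le 1/8$. The last claim follows from Lemma~\ref{lem:barrier}(i).
\end{proof}

\paragraph{End of an epoch}
The total shift in round $t$ is
\[
\bar{z}_t := x_t - \E_t[a_t] = z_t - \beta_t(a_{t-1} - x_t).
\]
Its cost is estimated by
\begin{align}
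\label{eq:Y}
Y_t = -\ip{\hat{\ell}_t}{z_t} - 2\beta_t u_t + \one\{\text{replay}\}(y_t - m_t).
\end{align}
Since $\E_t[2u_t] = f_t(x_t) - m_t$, we have $\E_t[Y_t] = -\ip{\ell_t}{\bar{z}_t}$. The \textit{monitor} of an epoch is the running sum of $\frac{\alpha}{20}u_t^2 + Y_t$ over its rounds. The epoch ends once the monitor reaches $C_\star M/\alpha$, where $C_\star$ is an absolute constant fixed in Appendix~\ref{app:upper}. Appendix~\ref{app:code} gives the pseudocode.

\paragraph{Computational complexity}
Schemes (a) and (b) have supports of size at most $K$ and $2d(d+1)$, so $\E_t[\chi_t v_t]$ is a short sum. With either scheme, a round needs one FTRL step, $O(d)$ decompositions of a point of $\cX$ into actions, and $\mathrm{poly}(d, \log T)$ further work. We make no computational claim for scheme (c).

\section{Analysis}
\subsection{Regret bounds}
\begin{theorem}[Upper bound]
\label{thm:upper}
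Against any adaptive adversary, Algorithm~\ref{alg:main} satisfies
\begin{align}
\label{eq:upper}
R_T = O\Big( \sqrt{JMV} + M^{4/7}(J^2\vartheta T)^{1/7}\big(V + \sqrt{MV}\big)^{2/7} + \vartheta JM \Big).
\end{align}
If the exploration scheme is local, then $R_T = O(\sqrt{MV} + \vartheta JM)$.
\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
For every algorithm, even one that knows $V$, the following bounds hold against some adaptive adversary that satisfies $\sum_t \delta_t^2 \le V$ with probability one.
\begin{enumerate}
\item[(a)] For $K \ge 2$ arms, $K \le V \le T$, and $T \ge \max\{K^3, T_0\}$ with an absolute constant $T_0$,
\[ R_T = \Omega\big(\sqrt{KV} + K^{5/7}V^{2/7}T^{1/7}\big). \]
\item[(b)] For finite $\cA$, $1 \le V \le T$ and $T \ge T_0(\cA)$, we have $R_T = \Omega(\sqrt{V} + V^{2/7}T^{1/7})$, with a constant depending only on $\cA$.
\item[(c)] For any $\cA$ and $1 \le V \le T$, we have $R_T = \Omega(\sqrt{V})$.
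\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} and Table~\ref{table:bounds} follow by inserting Lemma~\ref{lem:scheme}, which gives $M = KJ$ for $K$ arms and $M = O(d^2J)$ in general. When $V \ge K$ and $T \ge K^7$, the additive term $K^2$ is at most $K^{5/7}V^{2/7}T^{1/7}$.

Appendix~\ref{app:hybrid} shows that alternating Algorithm~\ref{alg:main} with the algorithm of \citet{ito2023} preserves, up to constant factors and an additive $O(d\vartheta\log T)$, both Theorem~\ref{thm:upper} and their adversarial, stochastic and corrupted-stochastic bounds.

\subsection{Proof sketch}
Fix an epoch with parameter $\alpha$. Let $I$ be its set of rounds, which is an interval and is empty if the epoch never starts. The event $\{t \in I\}$ belongs to $\cF_t$, so inside $\E\sum_{t \in I}$ we may replace any term by its conditional expectation. Define
\[
\omega = \Pr[I \ne \emptyset], \quad g_t = \ip{\ell_t}{v_t}, \quad S_t = \sum_j s_t^j, \quad U = \E\sum_{t \in I}u_t^2, \quad G = \E\sum_{t \in I}g_t^2 .
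\]
For the last round $t$ of $I$, variables with index $t+1$ denote their values before the restart.

If the losses were constant and all debts were paid, extrapolation would gain $\alpha\E\sum_{t\in I} u_t g_t$. The first lemma compares this gain with the stability term $\alpha U/20$.
\begin{lemma}
\label{lem:baseline}
We have $\E\sum_{t \in I}u_t g_t = G$ and $G \le U \le 5G + 15V + 3\omega$.
\end{lemma}
When the losses change, summation by parts leaves an error of order $\sum_t \delta_t S_{t+1}$. The adversary can time its changes to the moments when the queues are long, so we need a second-moment bound.
\begin{lemma}
\label{lem:queue}
We have $\E\sum_{t \in I}S_{t+1}^2 \le 7\alpha^2 JLU$. For a local scheme, the left-hand side equals $\alpha^2U$.
\end{lemma}

Put $V' = V + \sqrt{MV}$ and
\[
\Phi(\alpha) = \alpha JV + \alpha^{5/2}\Gamma V' + \alpha^{3/4}\sqrt{M\Gamma V'} .
\]
For a local scheme, put $\Phi(\alpha) = \alpha V$ instead. The two lemmas lead to the following bounds.
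\begin{lemma}
\label{lem:epoch}
Let $B = M/\alpha$, and let $Z$ be the final value of the monitor, with $Z = 0$ if $I = \emptyset$. There is an absolute constant $C \ge 1$, independent of $C_\star$, such that
\begin{enumerate}
\item[(a)] $\E\sum_{t \in I}(f_t(a_t) - f_t(x^*)) \le 160B\omega + \E[Z]$ and $Z \le (C_\star + 1)B$;
\item[(b)] $\E[Z] \le -\alpha U/10 + C(\Phi(\alpha) + B\omega)$;
\item[(c)] $\E|Z| \le C(\alpha U + \Phi(\alpha) + B\omega)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm:upper}}
By (a), an epoch costs $O(B)$ whatever $V$ is. This handles the epochs in which $\alpha$ is still too large. Once $\Phi(\alpha) = O(B)$, part (c) shows that a further restart is unlikely unless $\alpha U$ is large. In that case, the negative term in (b) pays for the next epoch. Details are in Appendix~\ref{app:upper}.

\paragraph{Proof sketch of Theorem~\ref{thm:lower}}
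Consider two arms, the first with loss zero. The second has a hidden loss of order $1$ with probability $p$ and of order $-p$ otherwise, with mean $\pm p\epsilon$. Learning the sign takes $N \approx 1/(p\epsilon^2)$ pulls, which cost $1/\epsilon$ if the sign is positive. After a pull, the loss is redrawn over $1/p$ rounds. This adds about $p^2$ to the squared path-length, so $V \approx p/\epsilon^2$. It also adds about $1$ to the total loss of the second arm, so a negative sign still matters if $p\epsilon T \gtrsim N$. These relations give $1/\epsilon \approx V^{2/7}T^{1/7}$. Details are in Appendix~\ref{app:lower}.

\newpage
\appendix

\section{Related Work}
\paragraph{Path-Length Bounds}
The closest works are \citet{bubeck2019} and \citet{zhang2026}. The former cancels the stability term by biasing play toward the most recent arm, with a weight that decreases in its loss. Our replay probability \eqref{eq:far} is this rule, restricted to far rounds. The latter shows that the algorithm of \citet{bubeck2019} has regret $\tO(K + \sqrt{KV})$ against oblivious adversaries, and removes the knowledge of $V$ by restarts. \citet{bubeck2019} also prove a lower bound for adaptive adversaries, which concerns the dependence on $K$ in bounds with the unsquared $\ell_1$ path-length. Squared-variation bounds are known with two evaluations per round \citep{chiang2013,yu2026}, and \citet{yu2026} also treat one-point linear losses on hyper-rectangles. Extrapolating with a larger step than is used for the update appears in the stochastic extragradient method of \citet{hsieh2020}. The queues, the split into near and far rounds, and the lower-bound construction are the new ingredients here.

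\paragraph{Other Forms of Adaptivity}
\citet{hazan2011} bound the regret by the variation of the loss vectors around their mean. \citet{ito2021} combines such a bound with small-loss and path-length bounds, and \citet{ito2023} add guarantees for stochastic and corrupted environments. Stochastic guarantees for adversarially robust linear bandit algorithms are developed further by \citet{dann2023} and \citet{zhao2026}.

\section{Pseudocode of the proposed algorithm}
\label{app:code}
\begin{algorithm}[h]
\caption{FTRL with queued extrapolation}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, action set $\cA$, $\vartheta$-self-concordant barrier $\psi$, $W$-exploration scheme
\STATE Set $t = 1$.
\FOR{$k = 0, 1, \ldots$, as long as $t \le T$}
\STATE Set $\alpha = \alpha_k$ and the parameters \eqref{eq:param}. Set $x_t = x^\circ$ and reset $m_t, \beta_t, e_t, w_t^j, s_t^j, Z$ to zero.
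\WHILE{$t \le T$ and $Z < C_\star M/\alpha$}
\STATE Compute $z_t$ by \eqref{eq:z}.
\STATE Explore, replay or pay with probabilities $1/2$, $\beta_t$ and $1/2 - \beta_t$, and observe $y_t$.
\STATE Apply the updates \eqref{eq:est}, \eqref{eq:ftrl}, \eqref{eq:queue} and \eqref{eq:far}, in this order.
\STATE Add $\frac{\alpha}{20}u_t^2 + Y_t$ to $Z$, with $Y_t$ from \eqref{eq:Y}, and increase $t$ by one.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proof of Lemma~\ref{lem:scheme}}
\label{app:scheme}
(a) Work in the affine hull of the simplex, whose directions $h$ satisfy $\sum_i h_i = 0$, and take $\psi(x) = -\sum_i \log x_i$. With probability $x_i$, let $a$ be the $i$-th vertex and let $\phi$ be the functional $h \mapsto h_i/x_i$. Then $|\ip{\phi}{h}| \le \|h\|_x$ and $\E\ip{\phi}{h} = 0$. Also, $\E[\ip{\phi}{h}\ip{\ell}{a - x}] = \sum_i h_i(\ell_i - \ip{\ell}{x}) = \ip{\ell}{h}$ for all $\ell$.

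For (b) and (c), we construct a local scheme $(a', \phi)$ with $a' \in \cX$. If $\cA$ is convex, take $a = a'$. Otherwise, draw $a \in \cA$ with conditional mean $a'$, which preserves all the requirements except locality.

(b) Pick a vector $h$ uniformly from an orthonormal eigenbasis of $\nabla^2\psi(x)$, with eigenvalue $\lambda$, and pick a uniform sign $\sigma$. Set $a' = x + \sigma\lambda^{-1/2}h$ and $\phi = \sigma d\lambda^{1/2}h$.

(c) The entropic barrier is a $d$-self-concordant barrier, and the inverse of its Hessian at $x$ is the covariance of a log-concave distribution on $\cX$ with mean $x$ \citep{bubeck2015,chewi2021}. Let $x + \nu$ have this distribution, and choose coordinates in which the covariance is $\mathrm{Id}$. Both local norms are then Euclidean. By log-concavity, $\E\ip{h}{\nu}^4 \le C_4$ for unit vectors $h$, with an absolute constant $C_4$ \citep{borell1974}.

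For a constant $D \ge 1$, let $\zeta = \nu\one\{\|\nu\| \le D\sqrt{d}\}$. Truncation occurs with probability at most $D^{-2}$. The Cauchy--Schwarz inequality thus gives $\|\E\zeta\| \le 1/D$ and $\E\ip{h}{\zeta}^2 \ge 1 - \sqrt{C_4}/D$. Hence $\mathrm{Cov}(\zeta) \succeq \mathrm{Id}/2$ for a large absolute constant $D$. Set
\[
a' = x + \frac{\zeta - \E\zeta}{2D}, \qquad \phi = \mathrm{Cov}(a')^{-1}(a' - x).
\]
The point $a'$ is a convex combination of $x$, $x + \zeta$ and $x - \E\zeta$. All three lie in $\cX$, the last by Lemma~\ref{lem:barrier}(i). The moment conditions hold by construction, $\|a' - x\| \le \sqrt{d}$, and $\|\phi\| \le 8D^2\sqrt{d}$. \qed

\section{Proof of Lemma~\ref{lem:baseline}}
Let $D_t = f_t(x_t) - m_t$, which is $\cF_t$-measurable. We have $u_t = g_t + b_tD_t$, $b_tg_t = g_t$ and $\E_t[g_t] = 0$. Therefore
\[
\E_t[u_tg_t] = \E_t[g_t^2], \qquad \E_t[u_t^2] = \E_t[g_t^2] + D_t^2/2 .
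\]
This proves the first claim and gives $U = G + \mathcal{D}/2$, where $\mathcal{D} = \E\sum_{t \in I}D_t^2$. Next,
\[
D_{t+1} = \big((1 - b_t)D_t - g_t\big) + \big(f_{t+1}(x_{t+1}) - f_t(x_t)\big).
\]
By $\|\ell_t\|_{x_t}^* \le 1$ and \eqref{eq:stab}, the second bracket is at most $\delta_t + \alpha|u_t|$ in absolute value. Using $(x + y)^2 \le \frac32x^2 + 3y^2$ and $(1 - b_t)g_t = 0$, we obtain
\[
D_{t+1}^2 \le \tfrac32(1 - b_t)D_t^2 + \tfrac32g_t^2 + 6\delta_t^2 + 6\alpha^2u_t^2 .
\]
In the first round of the epoch, $D_t^2 \le 1$. Summing over $I$ gives $\mathcal{D} \le \omega + \frac34\mathcal{D} + \frac32G + 6V + 6\alpha^2U$. Hence $U \le 4G + 12V + 2\omega + 12\alpha^2U$, and the claim follows from $12\alpha^2 \le 1/5$. \qed

\section{Proof of Lemma~\ref{lem:queue}}
Fix a queue $j$ and omit the index. Let $n_t = \alpha|u_t|\one_t^j \le 2\alpha$ and $p_t = (s_t - q)_+$, so that $s_{t+1} = p_t + n_t$. We have $\E_t[n_t] \le q/3$. For $j = 0$, this holds because $\E_t|u_t| \le 1$. For $j \ge 1$, Markov's inequality, \eqref{eq:rho} and $r_0 \ge 8\vartheta$ give
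\[
\E_t[n_t] \le 2\alpha\cdot\frac{2\vartheta}{2^{j-1}r_0} \le \alpha2^{-j} = \frac{q}{3}.
\]
Since $p_t^3 \le s_t^3 - 3qp_t^2$ and $3p_tn_t^2 \le \frac32(p_t^2n_t + n_t^3)$,
\[
\E_t[s_{t+1}^3] \le p_t^3 + \tfrac92p_t^2\,\E_t[n_t] + \tfrac52\E_t[n_t^3] \le s_t^3 - \tfrac32qp_t^2 + 5\alpha\E_t[n_t^2].
\]
The queue is empty at the start of the epoch, so summing over $I$ yields $\E\sum_{t\in I} p_t^2 \le \frac{10}{9}2^j\,\E\sum_{t\in I} n_t^2$. A queue can receive a debt only if $2^j \le 2L$. It follows that
\[
\E\sum_{t \in I}s_{t+1}^2 \le 2\E\sum_{t \in I}(p_t^2 + n_t^2) \le 7L\alpha^2\,\E\sum_{t \in I}u_t^2\one_t^j .
\]
Summing over $j$ and using $S_{t+1}^2 \le J\sum_j(s_{t+1}^j)^2$ proves the first claim.

For a local scheme, $\rho_t \le \vartheta \le r_0$, so every round has class $0$. As $q_0 = 3\alpha$, each debt is paid in the next round, and $S_{t+1} = \alpha|u_t|$. \qed

\section{Proof of Lemma~\ref{lem:epoch}}
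\paragraph{Part (a)}
We have $\E_t[f_t(a_t) - f_t(x^*)] = \E_t[\ip{\hat{\ell}_t}{x_t - x^*} + Y_t]$. Summing over $I$ and applying Lemma~\ref{lem:ftrl}, \eqref{eq:stab} and $\vartheta\log T/\eta \le 160B$ gives the first inequality. By Lemma~\ref{lem:feasible},
\begin{align}
\label{eq:Ybound}
|\ip{\hat{\ell}_t}{z_t} + 2\beta_tu_t| \le \sqrt{W}|u_t| .
\end{align}
One round thus increases the monitor by at most $\alpha/5 + 2\sqrt{W} + 2 \le B$, which gives the second inequality.

\paragraph{The debt identity}
Let $o_t = e_t - \beta_t(a_{t-1} - x_t)$, so that $\bar{z}_t = o_t + \sum_j\pi_t^jw_t^j$. By \eqref{eq:far},
\begin{align}
\label{eq:o}
o_{t+1} = 2\alpha\E_t[\chi_tv_t] - \beta_{t+1}v_t = \alpha u_tv_t\chi_t - 2\alpha\big(\chi_tv_t - \E_t[\chi_tv_t]\big).
\end{align}
Let $w_t = o_t + \sum_jw_t^j$ be the total debt, which is zero at the start of the epoch. Since $\chi_t + \sum_j\one_t^j = 1$, \eqref{eq:queue} and \eqref{eq:o} give
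\[
w_{t+1} = w_t - \bar{z}_t + \alpha u_tv_t - 2\alpha\big(\chi_tv_t - \E_t[\chi_tv_t]\big) - \zeta_t ,
\]
where $\zeta_t \in \kappa_tS_{t+1}(\cX - \cX)$ is the amount written off. Take the inner product with $\ell_t$ and sum by parts over $I$, whose last round we call $t_1$. Using $\E_t[Y_t] = -\ip{\ell_t}{\bar{z}_t}$, we get
\begin{align}
\label{eq:Z}
Z = \frac{\alpha}{20}\sum_{t \in I}u_t^2 - \alpha\sum_{t \in I}u_tg_t + N_1 + N_2 + \Xi ,
\end{align}
where
\begin{gather*}
N_1 = \sum_{t \in I}\big(Y_t - \E_t[Y_t]\big), \qquad N_2 = 2\alpha\sum_{t \in I}\big(\chi_tg_t - \E_t[\chi_tg_t]\big), \\
\Xi = \sum_{t \in I}\ip{\ell_t}{\zeta_t} + \ip{\ell_{t_1+1}}{w_{t_1+1}} - \sum_{t \in I}\ip{\ell_{t+1} - \ell_t}{w_{t+1}} .
\end{gather*}
All of these are zero if $I = \emptyset$.

\paragraph{The error $\Xi$}
By Lemma~\ref{lem:feasible} and \eqref{eq:o},
\[
w_{t+1} \in \big(S_{t+1} + 4\alpha\chi_t + 2\alpha\E_t[\chi_t]\big)(\cX - \cX).
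\]
Write $\Sigma = \E\sum_{t \in I}S_{t+1}^2$. Lemma~\ref{lem:queue} gives $\Sigma \le 7\alpha^2JLU \le 7cU$, and \eqref{eq:rho} gives $\E_t[\chi_t] \le 2\vartheta/r$. By \eqref{eq:diff}, \eqref{eq:stab} and the Cauchy--Schwarz inequality, the three parts of $\Xi$ satisfy
\begin{align*}
\E\sum_{t \in I}|\ip{\ell_t}{\zeta_t}| &\le 2\alpha\sqrt{U\Sigma} \le 2\sqrt{7c}\,\alpha U, \\
\E|\ip{\ell_{t_1+1}}{w_{t_1+1}}| &\le 2\sqrt{\omega\Sigma} + 12\alpha\omega \le 7c\,\alpha U + 2\omega/\alpha, \\
\E\sum_{t \in I}|\ip{\ell_{t+1} - \ell_t}{w_{t+1}}| &\le 2\sqrt{V\Sigma} + 12\alpha\sqrt{2\vartheta TV/r} \\
&\le \frac{\alpha U}{100} + 700\alpha JLV + 12\alpha\sqrt{2\vartheta TV/r}.
\end{align*}
By \eqref{eq:param}, $\alpha JLV \le \alpha JV + \alpha^{5/2}\Gamma V$. Since $J^2\vartheta T = M\Gamma^2$, we also have
\[
\frac{\alpha^2\vartheta TV}{r} = \frac{24\alpha^3M\Gamma^2V}{JL} \le 24\alpha^{3/2}M\Gamma V + \frac{24}{c}\alpha^5\Gamma^2MV = O\big(\Phi(\alpha)^2\big).
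\]
As $2\sqrt{7c} + 7c + 1/100 \le 1/20$, we conclude that
\begin{align}
\label{eq:Xi}
\E|\Xi| \le \frac{\alpha U}{20} + O\big(\Phi(\alpha) + B\omega\big).
\end{align}
For a local scheme, $\chi_t = 0$ and $\Sigma = \alpha^2U$, so \eqref{eq:Xi} holds with $\Phi(\alpha) = \alpha V$.

\paragraph{Part (b)}
The martingale sums $N_1$ and $N_2$ have mean zero. By \eqref{eq:Z} and Lemma~\ref{lem:baseline},
\[
\E[Z] = \frac{\alpha U}{20} - \alpha G + \E[\Xi] \le \frac{\alpha U}{20} - \frac{\alpha U}{5} + 3\alpha V + \alpha\omega + \E|\Xi| .
\]
Now apply \eqref{eq:Xi}.

\paragraph{Part (c)}
A replay in round $t$ is possible only if round $t-1$ was an exploration round. In that case $m_t = f_{t-1}(a_{t-1})$, and so $|y_t - m_t| \le \delta_{t-1}$. Since $u_t = 0$ in a replay, \eqref{eq:Ybound} gives $\E_t[Y_t^2] \le W\E_t[u_t^2] + 4\alpha\delta_{t-1}^2$. By orthogonality of martingale differences,
\begin{align*}
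\E|N_1| &\le \sqrt{\omega(WU + 4\alpha V)} \le \alpha U + 4\alpha^2V + W\omega/\alpha, \\
\E|N_2| &\le 2\alpha\sqrt{\omega G} \le \alpha U + \alpha\omega .
\end{align*}
Also, $\E\sum_{t \in I}|u_tg_t| \le \sqrt{UG} \le U$. Inserting these bounds and \eqref{eq:Xi} in \eqref{eq:Z} proves (c). \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Set $C_\star = 40C(162 + C)$, with $C$ from Lemma~\ref{lem:epoch}. Add an index $k$ to the quantities of epoch $k$, and let $\mathcal{R}_k$ be its expected regret against $x^*$. At most $T$ epochs can start. Define
\[
\alpha^* = \min\Big\{\alpha_0, \ \sqrt{\frac{M}{JV}}, \ \Big(\frac{M}{\Gamma V'}\Big)^{2/7}\Big\},
\]
or $\alpha^* = \min\{\alpha_0, \sqrt{M/V}\}$ for a local scheme. Let $k^*$ be the first $k$ with $\alpha_k \le \alpha^*$. Then $B_{k^*} \le 2M/\alpha^*$, which is of the order claimed in the theorem. Each term of $\Phi(\alpha_{k^*})$ is at most $B_{k^*}$, and $\Phi(\alpha/2) \le 2^{-3/4}\Phi(\alpha)$. Hence
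\[
\bar{\Phi} := \sum_{k \ge k^*}\Phi(\alpha_k) = O(B_{k^*}).
\]

Let $\mathcal{B} = \sum_{k \ge k^*}B_k\omega_k$ and $\mathcal{U} = \sum_{k \ge k^*}\alpha_kU_k$. Epoch $k+1$ starts only if $Z_k \ge C_\star B_k$, so Markov's inequality gives $B_{k+1}\omega_{k+1} \le 2\E|Z_k|/C_\star$. By Lemma~\ref{lem:epoch}(c),
\[
\mathcal{B} \le B_{k^*} + \frac{2C}{C_\star}(\mathcal{U} + \bar{\Phi} + \mathcal{B}),
\qquad\text{and therefore}\qquad
\mathcal{B} \le 2B_{k^*} + \bar{\Phi} + \frac{4C}{C_\star}\mathcal{U}.
\]
By Lemma~\ref{lem:epoch}(a) and (b), and by the choice of $C_\star$,
\[
\sum_{k \ge k^*}(\mathcal{R}_k + 2B_k\omega_k) \le (162 + C)\mathcal{B} + C\bar{\Phi} - \frac{\mathcal{U}}{10} = O(B_{k^*}).
\]
For the earlier epochs, Lemma~\ref{lem:epoch}(a) gives $\mathcal{R}_k \le (161 + C_\star)B_k\omega_k$, and $\sum_{k < k^*}B_k \le B_{k^*}$. Altogether,
\begin{align}
\label{eq:total}
\sum_{k \ge 0}(\mathcal{R}_k + 2B_k\omega_k) = O(B_{k^*}).
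\end{align}
The regret against $a^*$ is at most $2 + \sum_k\mathcal{R}_k$, which completes the proof. The extra terms $2B_k\omega_k$ are used in Appendix~\ref{app:hybrid}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\paragraph{The square-root terms}
These follow from known bounds by using $\lfloor V\rfloor$ hard rounds followed by zero losses, as in \citet{bubeck2019} and \citet{zhang2026}. For $K$ arms and $\lfloor V\rfloor \ge K$ rounds, some sequence of losses in $\{0,1\}$ forces regret $\Omega(\sqrt{KV})$ \citep[Theorem 5.1]{auer2002}. For general $\cA$, take an affine function $h$ with minimum $0$ and maximum $1$ on $\cA$, and use the losses $\pm h/2$ with independent uniform signs. The player's expected loss is $0$ and that of the best action in hindsight is $-\Omega(\sqrt{V})$, so some fixed sign sequence forces regret $\Omega(\sqrt{V})$. In both cases $\sum_t\delta_t^2 \le V$. This proves (c).

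\paragraph{A common form for (a) and (b)}
We use losses $f_t(a) = h(a)\,\lambda_{t,i(a)}$, where $i(a) \in \{1, \ldots, n\}$ and $h(a) \in \{0\} \cup [\gamma, 1]$. Some action has $h(a) = 0$, and for each $i$ some action $a^i$ has $i(a^i) = i$ and $h(a^i) = 1$. For $K$ arms, take $n = K - 1$ and $\gamma = 1$. For a finite set $\cA$, take $n = 1$, let $h$ be as above, and let $\gamma$ be its least positive value on $\cA$. In both cases $f_t$ is affine, $n \le V \le T$ and $T \ge n^3$. Playing an action with $h(a) > 0$ is called a \textit{pull} of \textit{line} $i(a)$.

Let $c_0 = 1/2560$ and
\[
\epsilon = \Big(\frac{n^2}{V^2T}\Big)^{1/7}, \quad p = \frac{\epsilon^2V}{n}, \quad \Delta = p\epsilon, \quad \tau = \Big\lceil\frac1p\Big\rceil, \quad N = \Big\lfloor\frac{c_0}{p\epsilon^2}\Big\rfloor .
\]
Since $n/\epsilon = n^{5/7}V^{2/7}T^{1/7}$, our goal is a lower bound of $\Omega(\gamma n/\epsilon)$. If $p > 1/4$, then $n/\epsilon = \sqrt{nV/p} \le 2\sqrt{nV}$, and the square-root bound suffices. Assume $p \le 1/4$. Direct calculation gives
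\begin{align}
\label{eq:rel}
\epsilon \le T^{-1/7}, \qquad \epsilon^2 \le p, \qquad \Delta T = \frac{1}{p\epsilon^2}, \qquad n\Delta = \Big(\frac{n^6V}{T^3}\Big)^{1/7} \le 1 .
\end{align}
For large $T$ we thus have $\epsilon \le 1/8$ and $N \ge c_0/(2p\epsilon^2)$.

\paragraph{The adversary}
Each line $i$ has a sign $\sigma_i \in \{\pm1\}$ and runs through at most $N$ consecutive cycles. After the last one, $\lambda_{t,i} = 0$. Every cycle of every line has an independent hidden draw, made before the game. With probability $1 - p$ the cycle is \textit{low}. With probability $p$ it is \textit{high}, and it then has a level $\mu \in [1/4, 3/4]$ with density $\varphi^2$, where $\varphi(x) = 2\cos(2\pi(x - 1/2))$ on this interval and $\varphi = 0$ elsewhere. A cycle has up to three phases.
\begin{itemize}
\item \textit{Rise}, at most $\tau$ rounds. In its $s$-th round, $\lambda_{t,i} = \Delta + s\mu/\tau$ in a high cycle, and $\lambda_{t,i} = \Delta$ in a low cycle.
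\item \textit{Hold}, of unlimited length. Here $\lambda_{t,i} = \mu + \sigma_i\epsilon$ in a high cycle, and $\lambda_{t,i} = -p/(2(1-p))$ in a low cycle.
\item \textit{Fall}, exactly $\tau$ rounds. The first pull of line $i$ during rise or hold is the \textit{reading} of the cycle, and the fall starts in the next round. If $\lambda$ was the value read, then $\lambda_{t,i} = \Delta + (1 - s/\tau)(\lambda - \Delta)_+$ in the $s$-th round of the fall. Pulls during the fall do not affect the process.
\end{itemize}
All losses lie in $[-1,1]$ and depend only on the draws and on earlier actions. The phases, and the values during a fall, are determined by the player's observations. The draw of a cycle has no effect on these observations before its reading. Consequently, given the player's past observations and current action, a line in the hold phase has mean value
\begin{align}
\label{eq:hold}
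p\big(\tfrac12 + \sigma_i\epsilon\big) - \tfrac{p}{2} = \sigma_i\Delta .
\end{align}
During rise and fall, the value lies between $\Delta$ and $\Delta + \one\{\text{high}\}$.

In environment $0$, all signs are $+1$. In environment $i \ge 1$, only $\sigma_i$ is $-1$. Let $\Pr_i$ denote probability in environment $i$, and let $E_i$ be the event that line $i$ is read $N$ times.

\paragraph{Case 1: $\Pr_0[E_i] > 1/4$ for all $i$}
In environment $0$, every round has a non-negative conditional expected loss, and every reading has one of at least $\gamma\Delta$. The regret against an action with $h(a) = 0$ is therefore at least
\[
\frac{\gamma\Delta nN}{4} \ge \frac{\gamma c_0n}{8\epsilon}.
\]

\paragraph{Case 2: $\Pr_0[E_i] \le 1/4$ for some $i$}
Let $Q_\pm$ be the law of the hold value for the sign $\pm1$. Each cycle is read at most once. The law of the player's observations is therefore unchanged if each cycle of line $i$ uses one draw for a reading during rise and an independent one for a reading during hold. Only the $N$ hold values then depend on $\sigma_i$, so $|\Pr_i[E_i] - \Pr_0[E_i]| \le \mathrm{TV}(Q_+^{\otimes N}, Q_-^{\otimes N})$. The squared Hellinger distance satisfies
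\[
\int\big(\sqrt{dQ_+} - \sqrt{dQ_-}\big)^2 = p\int\big(\varphi(x - \epsilon) - \varphi(x + \epsilon)\big)^2dx \le 4p\epsilon^2\int(\varphi')^2 = 16\pi^2p\epsilon^2 .
\]
It is subadditive over products and is at least the squared total variation distance. Hence the total variation distance above is at most $\sqrt{160Np\epsilon^2} \le 1/4$, and $\Pr_i[E_i] \le 1/2$.

Consider environment $i$. Outside $E_i$, line $i$ spends at least $T - 2\tau N$ rounds in the hold phase. By \eqref{eq:hold} and $\tau \le 2/p$, the expected total loss of $a^i$ is at most
\[
2\tau N(\Delta + p) - \frac{\Delta}{2}(T - 2\tau N) \le 9N - \frac{\Delta T}{2}.
\]
The player's conditional expected loss is negative only at readings of line $i$ during hold, so its expected total loss is at least $-\Delta N \ge -N$. By \eqref{eq:rel}, $N \le c_0\Delta T$, and the regret is at least
\[
\frac{\Delta T}{2} - 10N \ge \frac{\Delta T}{4} = \frac{1}{4\Delta\epsilon} \ge \frac{n}{4\epsilon}.
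\]

\paragraph{The squared path-length}
We have $\delta_t^2 \le \sum_i(\lambda_{t+1,i} - \lambda_{t,i})^2$. A low cycle has at most two jumps, each of size at most $\Delta + 2p/3 \le p$. A high cycle has at most $2\tau$ steps of size at most $1/\tau$ and one jump of size at most $2\epsilon$, so it contributes at most $2/\tau + 4\epsilon^2 \le 6p$. The final jump of each line has size $\Delta \le p$. If $H$ of the $nN$ draws are high, then
\[
\sum_t\delta_t^2 \le 3nNp^2 + 6pH \le 3c_0V + 6pH .
\]
This is at most $V$ whenever $H \le x := n/(12\epsilon^2)$. The variable $H$ is binomial with mean at most $c_0n/\epsilon^2 \le x/6$, so the Chernoff bound gives $\Pr[H > x] \le 2^{-x} \le 2^{-T^{2/7}/12}$.

Finally, let the adversary use zero losses throughout whenever $H > x$, which it knows before the game. Then $\sum_t\delta_t^2 \le V$ always holds. The regret changes by at most $2T\cdot2^{-T^{2/7}/12}$, which tends to zero, whereas $n/\epsilon \ge T^{1/7}$. For $T$ larger than a constant depending only on $\gamma$, the regret is thus $\Omega(\gamma n/\epsilon)$ in both cases. Taking the worse of this adversary and the one for the square-root term proves (a) and (b). \qed

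\section{Combination with best-of-three-worlds guarantees}
\label{app:hybrid}
In this section we also allow noisy feedback $y_t \in [-1,1]$ with conditional mean $f_t(a_t)$. Lemma~\ref{lem:feasible} and Lemma~\ref{lem:epoch}(a) remain valid, because their proofs use only the boundedness of $y_t$ and the unbiasedness of $\hat{\ell}_t$ and $Y_t$.

Consider a second algorithm that can be paused and resumed. Suppose it maintains an observable non-decreasing number, its \textit{certificate}, which starts at $H_0 \ge 1$ and grows by $O(H_0)$ per round. Suppose also that, when it is run on any set $\mathcal{T}$ of rounds with $\{t \in \mathcal{T}\} \in \cF_t$, its regret on $\mathcal{T}$ is at most $\E[H]$, where $H$ is the final value of the certificate. The combined algorithm runs it before each epoch $k$ of Algorithm~\ref{alg:main}, for as long as the certificate is below $B_k = M/\alpha_k$.

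\begin{proposition}
The combined algorithm has regret $O(\E[H])$. With noiseless feedback, it also satisfies the bounds of Theorem~\ref{thm:upper} up to an additive $O(H_0)$.
\end{proposition}
\begin{proof}
The regret is at most $\E[H] + 2 + \sum_k\mathcal{R}_k$. Epoch $k$ starts only if $H \ge B_k$, so $\sum_kB_k\omega_k \le 2\E[H]$. Since $\mathcal{R}_k = O(B_k\omega_k)$ by Lemma~\ref{lem:epoch}(a), the first claim follows. If $k$ is the last epoch that starts, then $H \le 2B_k + O(H_0)$. If none starts, then $H \le B_0 + O(H_0)$. Hence $\E[H] \le 2\sum_kB_k\omega_k + B_0 + O(H_0)$. The proof of \eqref{eq:total} does not require consecutive epochs to be adjacent, so \eqref{eq:total} gives the second claim.
\end{proof}

The algorithm of \citet{ito2023} has such a certificate. In their notation, the proof of their Lemma~5 provides
\[
H = 4d\sqrt{\vartheta\log T\sum_{t \in \mathcal{T}}g_t(m_t)} + 6d\vartheta\log T + 2 .
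\]
Their Theorems~2 and~3 are obtained by bounding $\E\sum_t g_t(m_t)$ by sums of non-negative per-round terms and by a path-length. Restricting to $\mathcal{T}$ can only decrease these. Under their assumptions, the combined algorithm therefore also satisfies both of their theorems.

\end{document}
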